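# Privacy Amplification by Published Randomisation in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit policy that explores at random can make any given user unlikely to influence its later decisions. The policy also publishes every action, so amplification by a secret sample is unavailable. We ask how much regret such published randomisation can save, and answer for every privacy notion closed under post-processing and mixing. First, we attach to each notion a function that we call its profile. Then, we show that the profile determines the minimax regret of $K$-armed bandits under Table privacy, up to a factor $O(\log T)$. Under Interactive privacy, only one value of the profile matters. For Rényi differential privacy, the two definitions are polynomially apart: over a range of horizons, their minimax regrets are $K^{3/4}/\sqrt\rho$ and $K/\sqrt\rho$, up to logarithms. Finally, for $\rho$-zCDP the saving disappears. When $T\ge K\log(8K)/\sqrt\rho$, the minimax Table regret is $\Theta\big(\sqrt{KT}+K\sqrt{\log(T\sqrt\rho/K)/\rho}\big)$.

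## I. Introduction

In a private bandit problem, a policy serves $T$ users in turn, gives each one of $K$ arms, and observes a sensitive reward. The sequence of arms is public and must reveal little about any one user.

Azize and Basu [1] distinguish several ways to state this requirement. *Table privacy* protects a user's row of potential rewards when all users follow the recommendations. *Interactive privacy* protects it even when an adversary overrides them. They show that the second implies the first. For zero Concentrated Differential Privacy (zCDP), they bound the privacy term in the regret between $\Omega(\sqrt{K/\rho})$ and $O(K\sqrt{\log(T)/\rho})$. Their algorithms randomise the statistics, but never the choice of which user tries which arm.

**Example 1 (A published trial).** A hospital gives most patients the best treatment found so far. It assigns the others to one of $K$ treatments by lottery, and later announces only a new best treatment. A patient's outcome matters mostly if she entered the lottery and drew the eventual winner, which is unlikely. However, all assignments are published, so everyone knows afterwards which patients these were.

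This raises our question: *does a lottery lower the price of privacy even though its result is published, and by how much?*

**Table I.** Minimax regret up to logarithmic factors, with every entry capped at $T$. Here $S=T+1/\rho$ and $M=\min\{T,K/\delta\}$.

| Notion | Table privacy (Thms 1, 4) | Interactive privacy (Thms 2, 5) |
|---|---|---|
| $\epsilon$-DP | $\sqrt{KT}+K/\epsilon$ | the same |
| $(\epsilon,\delta)$-DP | $\sqrt{KT}+\min\{K/\epsilon,\ 1/\delta+(KTM)^{1/3}\}$ | $\sqrt{KT}+K/(\epsilon+\delta)$ |
| Rényi DP of fixed order | $\min\{(KTS)^{1/3},\ \sqrt{KT}+(K^3S/\rho)^{1/4}\}$ | $\sqrt{KT}+K/\sqrt\rho$ |
| $\rho$-zCDP | $\sqrt{KT}+K/\sqrt\rho$ | the same |

*Contributions.*

1. **A Profile for Privacy Notions.** We measure how much a notion lets a user change the probability of a rare event. This function is the only feature of the notion that enters our rates.
2. **Minimax Regret under Table Privacy.** We give one formula that holds for all notions and all $T\ge K\ge2$. The lower bound loses a constant, and the upper bound loses $O(\log T)$.
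3. **Separation from Interactive Privacy.** We also determine the Interactive rate. Under Rényi DP, it exceeds the Table rate by a power of $K$.
4. **The Price of zCDP up to Constants.** We determine the Table zCDP rate up to constants for $T\ge K\log(8K)/\sqrt\rho$. The lower bound also holds for Interactive zCDP. It shows that both the factor $K$ and the square-root logarithm in the upper bound of [1] are needed at long horizons.

*Outline.* Section II reviews earlier work and Section III gives the definitions. Sections IV and V present and analyse the algorithm. Section VI states the lower bounds and Section VII evaluates the rates. Complete proofs are in the appendices.

## II. Related Works

*a) Regret with Published Actions.* Under pure DP, the rate $\sqrt{KT}+K/\epsilon$ is known up to logarithms [2], [3], and instance-dependent constants are known for Bernoulli rewards [4]. Wang and Zhu [5] study the additional regret of $(\epsilon,\delta)$-DP. Luu [6, Thm 4] proves the lower bound $\Omega(\min\{T,\sqrt{KT}+K/\epsilon\})$ for $\delta\le1/(100T)$, and notes that some condition on $\delta$ is needed. By the standard conversion [7], this gives a privacy term $\Omega(K/\sqrt{\rho\log T})$ for zCDP, the best that we know of. Theorem 6 improves it by a factor of up to $\log T$. We know of no matching bounds for Rényi DP or for general $\delta$.

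*b) Amplification.* Amplification by subsampling relies on a secret sample [8]. A public sample still reduces averaged quantities such as total variation, which is elementary. Our question is how much regret this weaker effect can save.

The closest work is [6], which obtains savings under *joint* DP, where the protected user's arm is hidden. Its learner combines diluted exploration, a candidate chosen by the exponential mechanism [9], and elimination with Laplace noise. Its lower bound uses an anchor arm, randomly spread means and fingerprinting [10]. Our algorithm and prior share this architecture. The amplification in [6] comes from averaging over the hidden arm, which is impossible here. The profile, the calibration with visible arms, and the lower bound for arbitrary notions are new.

*c) Borrowed Tools.* Definition 1 follows the axioms of Kifer and Lin [11]. Lemma 1(d) adapts the three-point dominating pair of Ghazi and Issa [12]. Cesari and Colomboni [13] use a softmax potential, as we do in Appendix B. Theorem 3 puts the MOSS bonus [14] into the episodes of [1], and its analysis follows [15, Ch. 9].

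## III. Privacy Definitions for Bandits

### A. Background

Throughout, $T\ge K\ge2$, the horizon is known, and rewards lie in $[0,1]$. The symbols $\lesssim$ and $\asymp$ hide universal constants. For Rényi DP, these may depend on the order.

A policy is a sequence of kernels $\pi_t(\cdot\mid a_1,r_1,\dots,a_{t-1},r_{t-1})$ on $[K]$. An algorithm with internal randomness defines such kernels by conditioning. Arm $a$ yields i.i.d. rewards with mean $\mu_a$ and gap $\Delta_a=\max_b\mu_b-\mu_a$. If it is pulled $N_a$ times, the regret is $\sum_a\Delta_a\mathbb E N_a$.

We use the classical fact that every policy has regret $\gtrsim\sqrt{KT}$ on some Bernoulli environment [16].

**Definition 1 (Privacy notion).** A privacy notion is a class $\mathcal P$ of pairs $(P,Q)$ of distributions on a common finite set. It contains every pair $(P,P)$. It is closed under swapping $P$ and $Q$, under applying one Markov kernel to both, and under convex combinations of pairs.

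Examples are $(\epsilon,\delta)$-DP and $f$-DP. Rényi DP of order $\alpha>1$ [17] requires $D_\alpha\le\alpha\rho$ in both directions, and $\rho$-zCDP [7] requires this for all $\alpha>1$. We take $\epsilon,\delta,\rho\le1$.

### B. Table Privacy vs. Interactive Privacy

A table $(x_{t,a})\in[0,1]^{T\times K}$ lists all potential rewards. Neighbouring tables differ in one row. At round $t$, the policy recommends $o_t$, and an adversary chooses the arm actually taken, $a_t=B_t(o_1,\dots,o_t)$. The view $(o_1,\dots,o_T)$ has law

$$\prod_{t=1}^T\pi_t(o_t\mid a_1,x_{1,a_1},\dots,a_{t-1},x_{t-1,a_{t-1}}).$$

**Definition 2 (after [1]).** A policy is *Interactive $\mathcal P$-private* if, for every adversary, the laws of the view on neighbouring tables form a pair in $\mathcal P$. It is *Table $\mathcal P$-private* if this holds for the compliant adversary $a_t=o_t$.

We write $R^{\rm Tab}\le R^{\rm Int}$ for the minimax regrets of the two classes.

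**Remark 1.** As in the definition and the group privacy theorem of [1], the kernels see the arms taken, and not the earlier recommendations. A policy allowed to remember its recommendations could output a fixed arm forever after the first override. The view would then be a function of the compliant action sequence, and the minimax regret would equal $R^{\rm Tab}$. Our results therefore cover both readings.

### C. The Profile

We write $(v,u)\in\mathcal P$ when $(\mathrm{Ber}(v),\mathrm{Ber}(u))\in\mathcal P$.

**Definition 3 (Profile).** For $q\in(0,1]$, let

$$\psi(q)=\sup\{s\in[0,1]:\ (q/2,\,(1+s)q/2)\in\mathcal P\}.$$

We assume $\psi(1)>0$. By part (d) below, a policy may spend a pure budget of order $\psi(q)$ on a user if it does so only with probability $q$.

**Lemma 1 (Properties of the profile).**

- (a) $\psi$ is nonincreasing.
- (b) If $(v,u)\in\mathcal P$ and $v\le q/2$, then $\min\{q,u-v\}\le q\psi(q)$.
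- (c) If $q'\le q$, then $q'\psi(q')\le2q\psi(q)$. Every pair in $\mathcal P$ has total variation at most $\psi(1)$.
- (d) If $e^{-\eta}Q\le P\le e^\eta Q$, $\mathrm{TV}(P,Q)\le q(e^\eta-1)$ and $\eta\le\psi(q)/8$, then $(P,Q)\in\mathcal P$.

**Lemma 2 (Standard notions).** The profile satisfies

- $\psi(q)\asymp\min\{1,\epsilon+\delta/q\}$ for $(\epsilon,\delta)$-DP;
- $\psi(q)\asymp\min\{1,\sqrt{\rho/q}\}$ for Rényi DP;
- $\sqrt\rho\lesssim\psi(q)\le3\sqrt{\rho\log(2/q)}$ for zCDP.

For an exploration rate $w\in(0,1]$, define

$$F(w)=\sqrt{\frac{KT}{w}}+\frac{K}{w\,\psi(w/K)},\qquad G(w)=\min\Big\{wT,\ \frac K{\psi(w)}\Big\}.$$

The two minimax rates will be

$$\Phi^{\rm Tab}=\min\Big\{T,\ \inf_{0<w\le1}[F(w)+G(w)]\Big\},\qquad \Phi^{\rm Int}=\min\Big\{T,\ \sqrt{KT}+\frac K{\psi(1)}\Big\}.$$

## IV. Algorithm Design

Our algorithm, Randomised Allocation with Successive Elimination (RA-SE), maintains a set of active arms and a leader. Updating the set involves every exploring user, so it uses the budget $\psi(w)$. Updating the leader mostly involves the users who drew the winner, so it can use the larger budget $\psi(w/K)$.

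**Algorithm 1 (RA-SE).** The input is $w\in(0,1]$. Set $\eta_1=\psi(w)/8$, $\eta_2=\psi(w/K)/8$, $\Lambda=4\log T$, $\mathcal A_1=[K]$ and $b_1=1$. Episode $\ell=1,2,\dots$ has two halves of $m_\ell=2^\ell$ rounds. Put

$$n_\ell=wm_\ell/K,\qquad \xi_\ell=\sqrt{2n_\ell\Lambda}+\Lambda,\qquad \beta_\ell=\xi_\ell+\Lambda/\eta_1.$$

1. In each round, draw a fresh label $Z_t$. It equals each $a\in[K]$ with probability $w/K$, and $0$ otherwise. Play $Z_t$ if $Z_t\in\mathcal A_\ell$, and the leader $b_\ell$ otherwise.
2. For $a\in\mathcal A_\ell$, let $X_a$ and $Y_a$ be the total rewards of the rounds labelled $a$ in the first and second half, respectively.
3. Let $\tilde X_a=X_a+\mathrm{Lap}(1/\eta_1)$, with independent noises. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\tilde X_a\ge\max_{b\in\mathcal A_\ell}\tilde X_b-2\beta_\ell\}$.
4. Draw $b_{\ell+1}$ from $\mathcal A_\ell$ with probability $p^\ell_a\propto e^{\eta_2Y_a}$.

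## V. Privacy and Regret Analysis

**Theorem 1 (Table privacy).** For every notion $\mathcal P$ and every $w$, RA-SE is Table $\mathcal P$-private and has regret $\lesssim\log(T)\,[F(w)+G(w)]$. Hence $R^{\rm Tab}\lesssim\log(T)\,\Phi^{\rm Tab}$.

*Proof Sketch.* Even when the labels are revealed, a row moves the two updates by at most $w(e^{\eta_1}-1)$ and $(w/K)(e^{\eta_2}-1)$ in total variation. Lemma 1(d) then gives privacy. The term $F$ pays for the leader and $G$ pays for exploration. The full proof is in Appendix B.

**Theorem 2 (Interactive privacy).** For every notion, $R^{\rm Int}\lesssim\log^2(T)\,\Phi^{\rm Int}$.

**Theorem 3 (zCDP).** Let $T\ge K\log(8K)/\sqrt\rho$ and $L=\log(T\sqrt\rho/K)$. For $\rho$-zCDP, $R^{\rm Tab}\lesssim\sqrt{KT}+K\sqrt{L/\rho}$.

The policies for these two theorems need no lottery. They are given in Appendix C.

## VI. Lower Bounds on Regret

**Theorem 4 (Table privacy).** For every notion, $R^{\rm Tab}\gtrsim\Phi^{\rm Tab}$, already on Bernoulli environments.

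*Proof Sketch.* A good policy pulls a bad arm rarely and the best arm often. As the mean of one arm rises, the chance that it is rarely pulled must therefore fall. If it falls where the other means lie, the influences of all arms add up within each row, and the policy pays $G(w)$. If it falls above the other means, it must do so within a narrow interval, and the policy pays $F(w)$. We then choose $w$ to balance the two.

**Theorem 5 (Interactive privacy).** For every notion, $R^{\rm Int}\gtrsim\Phi^{\rm Int}$.

**Theorem 6 (zCDP).** Under the conditions of Theorem 3, $R^{\rm Int}\ge R^{\rm Tab}\gtrsim\sqrt{KT}+K\sqrt{L/\rho}$.

The three proofs are in Appendix D.

## VII. Consequences for the Standard Notions

**Corollary 1.** The rates in Table I hold. In particular, for Rényi DP and $K^{5/4}/\sqrt\rho\le T\le1/\rho$,

$$\frac{K^{3/4}}{\sqrt\rho}\lesssim R^{\rm Tab}\lesssim\frac{K^{3/4}\log T}{\sqrt\rho},\qquad \frac K{\sqrt\rho}\lesssim R^{\rm Int}\lesssim\frac{K\log^2T}{\sqrt\rho}.$$

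We discuss the implications, ignoring logarithms.

*1. Table and Interactive privacy have different prices.* For Rényi DP with $\rho=1/T$ and $T\ge K^{5/2}$, the non-private, Table and Interactive regrets are $K^{1/2}\sqrt T$, $K^{3/4}\sqrt T$ and $K\sqrt T$. At $T=K/\sqrt\rho$ with $\rho\le K^{-2}$, Interactive regret is linear, while Table regret is $T/K^{1/3}$.

*2. The price need not be a horizon-free additive term.* For $\max\{1/\rho,K\rho^{-3/5}\}\le T\le K/\rho$, the Table Rényi rate is $(K^3T/\rho)^{1/4}$. This is the geometric mean of $\sqrt{KT}$ and $K/\sqrt\rho$.

*3. The saving has limits.* It requires $\rho<K/T$ for Rényi DP and $\delta>1/T$ for approximate DP. It also rests on the protected user being fixed before the lottery. Conditionally on her label, we guarantee her only the pure budget $\eta_1$ or $\eta_2$.

## VIII. Conclusion and Future Works

Published randomisation is worth what the privacy notion allows on rare events. This gives a power of $K$ under Rényi DP, and at most a constant under zCDP at long horizons.

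We have not removed the logarithmic gaps in Theorems 1 and 2, or found the zCDP rate up to constants for $T<K\log(8K)/\sqrt\rho$. A characterisation for linear bandits also remains open.

## Appendix A. Properties of the Profile

### A. Proof of Lemma 1

Mixing with $(q/2,q/2)$ shows that every $s\in[0,\psi(q))$ is admissible in Definition 3.

(a) For $q'\le q$, keep each outcome $1$ with probability $q'/q$. This turns an admissible pair for $q$ into one for $q'$ with the same $s$.

(b) Assume $u>v$. Turn each $0$ into $1$ with probability $\theta=(q/2-v)/(1-v)\le1/2$. This gives the pair $(q/2,\ q/2+(1-\theta)(u-v))$. Mixing with $(q/2,q/2)$ reduces its gap to $\frac12\min\{q,u-v\}$, and the claim follows.

(c) For the first claim, apply (b) to $(q'/2,(1+s)q'/2)$ and let $s\uparrow\psi(q')$. For the second, take an event attaining the total variation. For this event or its complement, the smaller of the two probabilities is at most $1/2$. Apply (b) with $q=1$.

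(d) Assume $\tau=\mathrm{TV}(P,Q)>0$. Put $s=4(e^\eta-1)$ and $q'=4\tau/s\le q$. Since $\eta\le1/8$, we have $s\le5\eta<\psi(q)\le\psi(q')$. Thus $(q'/2,(1+s)q'/2)\in\mathcal P$.

Let $\sigma_\pm=(P-Q)_\pm/\tau$ and $H=\min(P,Q)-|P-Q|/s$. The likelihood-ratio bound gives $H\ge0$, and

$$P=H+\tfrac{q'}4\big[(1+s)\sigma_++\sigma_-\big],\qquad Q=H+\tfrac{q'}4\big[\sigma_++(1+s)\sigma_-\big].$$

Take the Bernoulli pair in its two orders, and rename the outcome $1$ as $+$ in one and $-$ in the other. Mix the two pairs equally. Mapping $\pm$ to $\sigma_\pm$ and $0$ to the normalisation of $H$ yields $(P,Q)$. ∎

### B. Proof of Lemma 2

Write $v=q/2$.

For $(\epsilon,\delta)$-DP, the constraint $(1+s)v\le e^\epsilon v+\delta$ gives the upper bound. Conversely, let $s\le\min\{1/2,\epsilon/2+\delta/q\}$. Both outcomes have probability at least $v/2$ under both laws, and their probabilities differ by $sv\le\epsilon v/2+\delta$. So $s$ is admissible.

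For Rényi DP and $s\le1/2$, all likelihood ratios lie in $[1/2,2]$. Both Rényi divergences are then of the order of the $\chi^2$-divergence, which is $\asymp s^2q$.

For zCDP, the lower bound holds because $\epsilon$-DP implies $(\epsilon^2/2)$-zCDP [7]. For the upper bound, an admissible $s$ satisfies $(1+s)^\alpha v\le e^{\alpha(\alpha-1)\rho}$ for all $\alpha>1$. Taking $\alpha=1+\sqrt{\log(1/v)/\rho}$ gives $s\log2\le\log(1+s)\le2\sqrt{\rho\log(2/q)}$. ∎

## Appendix B. Privacy and Regret of RA-SE

**Step 1: Privacy.** Let two tables differ in row $t$, which lies in episode $\ell$. This row enters at most one update $O$, either $\mathcal A_{\ell+1}$ or $b_{\ell+1}$.

Condition on the earlier episodes and on all labels except $Z_t$. These have the same law under both tables. The action sequence is then a common post-processing of $(Z_t,O)$. The hypotheses of Lemma 1(d) survive common mixing and post-processing, so it suffices to check them for $(Z_t,O)$. If $Z_t\notin\mathcal A_\ell$, the two conditional laws of $O$ coincide.

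Suppose $t$ lies in the first half. Given $Z_t=a\in\mathcal A_\ell$, only $X_a$ changes, by at most $1$. So the likelihood ratio is within $e^{\pm\eta_1}$. Since $\mathbb P(Z_t\in\mathcal A_\ell)\le w$, the total variation is at most $w(e^{\eta_1}-1)$. Lemma 1(d) applies with $q=w$.

Suppose $t$ lies in the second half. Let $p$ be the law of the leader when the reward of round $t$ is set to $0$. It does not depend on $Z_t$. Given $Z_t=a\in\mathcal A_\ell$, each table multiplies the weight of $a$ by a factor in $[1,e^{\eta_2}]$ and leaves the other weights unchanged. So the likelihood ratio is within $e^{\pm\eta_2}$.

The two laws are proportional outside $a$, and both give $a$ a probability in $[p_a,e^{\eta_2}p_a]$. Their total variation is therefore at most $(e^{\eta_2}-1)p_a$. Averaging over $Z_t$ gives at most $(w/K)(e^{\eta_2}-1)$. Lemma 1(d) applies with $q=w/K$.

**Step 2: The good event.** Given the past, $X_a$ and $Y_a$ are sums of independent $[0,1]$ variables, with total mean $n_\ell\mu_a$ and total variance at most $n_\ell$. By Bernstein's inequality and a union bound, the following holds with probability at least $1-5/T^2$. For all complete episodes and all active arms,

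$$|X_a-n_\ell\mu_a|\le\xi_\ell,\qquad |Y_a-n_\ell\mu_a|\le\xi_\ell,\qquad |\tilde X_a-X_a|\le\Lambda/\eta_1.$$

On this event, a best arm stays active, and $n_\ell\Delta_a\le4\beta_\ell$ for every $a\in\mathcal A_{\ell+1}$.

The first episode costs at most $4$. In expectation, episode $\ell+1$ costs at most $4n_\ell\sum_{a\in\mathcal A_{\ell+1}}\Delta_a$ through exploration and $4m_\ell\sum_ap_a^\ell\Delta_a$ through the leader. Summed over complete episodes $\ell$, these expressions never exceed $4T$. The failure event therefore contributes $O(1)$.

**Step 3: Exploration.** For $a\in\mathcal A_{\ell+1}$, either $n_\ell\Delta_a\le8\sqrt{2n_\ell\Lambda}$ or $n_\ell\Delta_a\le16\Lambda/\eta_1$. The numbers $n_\ell$ double and are at most $T/K$. Summing the two geometric series shows that each arm costs $\lesssim\sqrt{\Lambda T/K}+\Lambda/\eta_1$. The expected number of exploration rounds is also at most $wT$. Exploration thus costs $\lesssim\sqrt{KT\Lambda}+\Lambda G(w)$.

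**Step 4: The leader.** Let $\lambda_\ell=\eta_2n_\ell$ and $h_\ell(\lambda)=\log\sum_{a\in\mathcal A_\ell}e^{-\lambda\Delta_a}$. On the good event, $0\le h_\ell\le\log K$ and

$$\log p_a^\ell\le-\lambda_\ell\Delta_a+2\eta_2\xi_\ell-h_\ell(\lambda_\ell).$$

The KL divergence of $p^\ell$ from the distribution on $\mathcal A_\ell$ proportional to $e^{-\lambda_\ell\Delta_a/2}$ is nonnegative. Inserting the last bound gives

$$n_\ell\sum_ap^\ell_a\Delta_a\le4\xi_\ell+\frac2{\eta_2}\big[h_\ell(\lambda_\ell/2)-h_\ell(\lambda_\ell)\big].$$

The left side is at most $n_\ell$, so we may replace $4\xi_\ell$ by $\min\{n_\ell,4\xi_\ell\}\le10\sqrt{n_\ell\Lambda}$.

The active sets shrink and $\lambda_{\ell+1}/2=\lambda_\ell$, so $h_{\ell+1}(\lambda_{\ell+1}/2)\le h_\ell(\lambda_\ell)$. The brackets therefore sum to at most $\log K$. Using $m_\ell=Kn_\ell/w$ and $n_\ell\le wT/K$, the leader costs

$$\lesssim\sqrt{\frac{KT\Lambda}w}+\frac{K\log K}{w\eta_2}\lesssim\log(T)\,F(w).$$

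This proves the regret bound. A constant policy supplies the cap $T$, which completes the proof of Theorem 1. ∎

## Appendix C. Upper Bounds for Interactive Privacy and zCDP

### A. Proof of Theorem 2

**Step 1: The policy.** Let $k=\lceil\log_2(T+1)\rceil$, $\eta=\psi(1)/(16k)$ and $\Lambda=4\log T$. All arms start active. In phase $\ell$, recommend each active arm for $n=2^\ell$ rounds in a fixed order. Let $X_a$ be the total reward of the rounds scheduled for $a$, whichever arms were taken.

Next, for each active $a$, spend $k$ rounds publishing an integer $\tilde X_a\in\{0,\dots,2^k-1\}$ with law proportional to $e^{-\eta|y-X_a|/2}$. Arm $1$ encodes the digit $0$, and the other arms encode $1$. Each digit is drawn from its conditional law given the earlier digits, as read from the arms taken.

Finally, read all $\tilde X_a$ from the arms taken. Keep the arms within $2\beta$ of the maximum, where $\beta=\sqrt{2n\Lambda}+1+4\Lambda/\eta$. Every recommendation thus comes from a kernel of the logged history.

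**Step 2: Privacy.** Fix an adversary and a view. These determine the arms taken, and hence the schedule. A changed row affects at most one $X_a$, so it affects at most $k$ factors in the probability of the view.

The law of $\tilde X_a$ changes by a factor within $e^{\pm\eta}$. Each conditional digit probability therefore changes by a factor within $e^{\pm2\eta}$. The total likelihood ratio is within $e^{\pm\psi(1)/8}$, and Lemma 1(d) applies with $q=1$.

**Step 3: Regret.** With compliant users,

$$\mathbb P(|\tilde X_a-X_a|>1+4\Lambda/\eta)\le2^ke^{-2\Lambda}\le e^{-\Lambda}.$$

By Hoeffding's inequality and a union bound, all estimates satisfy $|\tilde X_a-n\mu_a|\le\beta$ with probability $1-O(T^{-2})$. On this event, a best arm stays active.

Let $n_a$ be the value of $n$ in the last complete phase that $a$ survives. An arm that survives no phase is scheduled at most twice. Any other arm is scheduled at most $4n_a$ times, and $n_a\Delta_a\lesssim\sqrt{n_a\Lambda}+\Lambda/\eta$.

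Since $\sum_an_a\le T$, the scheduled rounds cost $\lesssim\sqrt{KT\Lambda}+K\Lambda/\eta$. Publishing takes $O(Kk\log T)$ rounds. The total is $\lesssim\log^2(T)(\sqrt{KT}+K/\psi(1))$. A constant policy again supplies the cap $T$. ∎

### B. Proof of Theorem 3

**Step 1: The policy and its privacy.** Let $n_j=2^j\lceil\rho^{-1/2}\rceil$ for $j\ge0$. All indices start at $+\infty$. Repeatedly select an arm $a$ of largest index. If it was selected $j$ times before, play it $n_j$ times and reset its index to

$$I_{a,j}=\hat\mu_{a,j}+\mathcal N\Big(0,\frac1{2\rho n_j^2}\Big)+\sqrt{\frac{\log_+(T/(Kn_j))}{n_j}}+\frac{\sqrt{L/\rho}}{n_j},$$

where $\hat\mu_{a,j}$ is the mean of this batch.

A row enters at most one batch, which is determined before that row is read. Given the past, the Gaussian release is $\rho$-zCDP [7], and the rest is post-processing. So the policy is Table $\rho$-zCDP.

**Step 2: Underestimating the best arm.** Draw all batches of all arms in advance. For a best arm $a^\star$, let $D=\sup_j(\mu_{a^\star}-I_{a^\star,j})_+$.

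A $\sigma$-subgaussian variable $W$ satisfies $\mathbb E(W-u)_+\lesssim\sigma e^{-u^2/(2\sigma^2)}$ for $u\ge0$. Pair the sampling error with the first bonus, and the noise with the second. This gives

$$\mathbb ED\lesssim\sum_j\frac{\min\{1,(Kn_j/T)^2\}}{\sqrt{n_j}}+\sum_j\frac{e^{-L}}{n_j\sqrt\rho}\lesssim\sqrt{\frac KT}+\frac K{T\sqrt\rho}.$$

Arms with gap at most $\max\{2D,\sqrt{K/T}\}$ therefore cost $\lesssim\sqrt{KT}+K/\sqrt\rho$ in total.

**Step 3: The other arms.** Such an arm, of gap $\Delta$, starts batch $j+1$ only if $I_{a,j}\ge\mu_a+\Delta/2$. For a large universal constant $C$, let

$$n^\star=C\big(\Delta^{-2}\log(eT\Delta^2/K)+\Delta^{-1}\sqrt{L/\rho}\big).$$

When $n_j\ge n^\star$, the two bonuses sum to at most $\Delta/4$. The event then has probability at most $e^{-n_j\Delta^2/32}+e^{-\rho n_j^2\Delta^2/64}$.

Summing over $j$ with weights $n_{j+1}$, the arm costs $\lesssim\Delta(n_0+n^\star)\lesssim\sqrt{T/K}+\sqrt{L/\rho}$. Summing over the arms finishes the proof. ∎

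## Appendix D. Regret Lower Bounds

### A. Two Lemmas for Table Privacy

Fix a Table $\mathcal P$-private policy whose worst-case regret over Bernoulli environments is $R$. Fix $g\in(0,1/4]$ and a real $n\in(0,T/2]$.

Let $\mu_K=1/2$. For $a<K$, let $\mu_a=1/2+u_a$, where the $u_a$ are independent and uniform on $[-g,0]$. For $u\in[-g,1/4]$, define

$$f(u)=\frac1{K-1}\sum_{a<K}\mathbb P(N_a\le n\mid u_a=u).$$

The conditioning means that $u_a$ is set to $u$ while the other means follow the prior. The function $f$ is a polynomial.

**Lemma 3 (Endpoints).** Let $0<\gamma\le1/4$. Then

- (a) some $u_0\in[-g,0]$ satisfies $1-f(u_0)\le4R/(Kng)$;
- (b) $f(\gamma)\le2R/(T\gamma)$;
- (c) $|f(0)-f(\gamma)|\le2\gamma\sqrt n$.

*Proof.* (a) The average regret under the prior is at least

$$\frac{(K-1)n}g\int_{-g}^0|u|(1-f(u))\,du\ge\frac{Kng}4\min_{[-g,0]}(1-f).$$

(b) If $u_a=\gamma$ and $N_a\le n$, then at least $T/2$ rounds each cost at least $\gamma$.

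(c) The event $\{N_a\le n\}$ depends on the rewards of arm $a$ only through the first $\lfloor n\rfloor$ of them. The two laws of these rewards have KL divergence at most $4n\gamma^2$. Apply Pinsker's inequality. ∎

The next lemma is the key step. Its case (ii) gains a factor $K-1$ by treating all arms with a single event.

**Lemma 4 (Pooled influence).** Let $J=[z,z']\subseteq[-g,1/4]$ have length at most $\omega$, and let $f\le y$ on $J$. Take either

- (i) $\lambda=\omega$, or
- (ii) $\lambda=g/(K-1)$, provided that $J\subseteq[-g,0]$.

If $8ny\omega/(\lambda T)\le q\le1$ and $\psi(q)<1$, then $f(z)-f(z')\le\lambda Tq\,\psi(q)$.

*Proof.* **Step 1: Differentiating.** Generate a table of independent Bernoulli entries with means $\mu$. Differentiating the product measure (the Margulis–Russo formula) gives

$$-\partial_{\mu_a}\mathbb P_\mu(N_a\le n)=\sum_t\big[\mathbb P_\mu(N_a\le n\mid x_{t,a}=0)-\mathbb P_\mu(N_a\le n\mid x_{t,a}=1)\big].$$

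The probability of an action sequence depends on row $t$ only through $x_{t,a_t}$. Sequences with $a_t\ne a$ therefore cancel. For the remaining sequences, we may overwrite the whole row.

Let $E_{t,a}=\{a_t=a,\ N_a\le n\}$, and let $\mathbb P^{t,i}_\mu$ be the law when every entry of row $t$ is set to $i$. Then

$$-\partial_{\mu_a}\mathbb P_\mu(N_a\le n)=\sum_t\big[\mathbb P^{t,0}_\mu(E_{t,a})-\mathbb P^{t,1}_\mu(E_{t,a})\big].$$

Since $\mu_a\ge1/4$, we also have

$$\sum_t\mathbb P^{t,1}_\mu(E_{t,a})\le4\sum_t\mathbb P_\mu(E_{t,a})\le4n\,\mathbb P_\mu(N_a\le n).$$

**Step 2: Averaging.** For $i\in\{0,1\}$, put

$$V_i=\frac1{\lambda T(K-1)}\sum_t\sum_{a<K}\int_J\mathbb E\big[\mathbb P^{t,i}_\mu(E_{t,a})\mid u_a=u\big]\,du.$$

Step 1 gives $f(z)-f(z')=\lambda T(V_0-V_1)$ and $V_1\le4ny\omega/(\lambda T)\le q/2$. By Lemma 1(b), it remains to show that $(V_1,V_0)\in\mathcal P$.

**Step 3: Using privacy.** The Bernoulli pairs in $\mathcal P$ form a convex subset of the plane containing $(0,0)$. This set contains the mean of any distribution on it. Conditioning on the other rows, Table privacy thus gives $(\mathbb P_\mu^{t,1}(E),\mathbb P_\mu^{t,0}(E))\in\mathcal P$ for every $\mu$, $t$ and event $E$ of action sequences.

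In case (i), $(V_1,V_0)$ is $|J|/\omega$ times an average of such pairs, so it lies in $\mathcal P$.

In case (ii), the prior density of $u_a$ on $J$ is $1/g$. For fixed $t$, the events $E_{t,a}$ are disjoint. Hence

$$V_i=\frac1T\sum_t\mathbb E\,\mathbb P_\mu^{t,i}\Big(\bigcup_{a<K:\,u_a\in J}E_{t,a}\Big),$$

and $(V_1,V_0)$ is again an average of such pairs. ∎

### B. Proof of Theorem 4

**Step 1: A dichotomy.** We show that $R\gtrsim\min\{F(w),G(w)\}$ for every $w\in(0,1]$. Take

$$n=\frac{wT}{8K},\qquad\gamma=\frac{128R}T,\qquad g=\frac\gamma w.$$

If $g>1/4$, then $R>wT/512\gtrsim G(w)$. Otherwise, Lemma 3 gives $f(u_0)\ge3/4$ and $f(\gamma)\le1/64$. One of the following two cases must hold.

*Case 1: $f(u_0)-f(0)\ge1/4$.* If $\psi(w)=1$, then $G(w)\le K\le\sqrt{KT}\lesssim R$. Otherwise, apply Lemma 4(ii) with $J=[u_0,0]$, $\omega=g$, $y=1$ and $q=w$. It gives $1/4\le128R\,\psi(w)/(K-1)$, so $R\gtrsim G(w)$.

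*Case 2: $f(0)-f(\gamma)\ge1/4$.* Lemma 3(c) gives $\gamma\sqrt n\ge1/8$, and hence $R\gtrsim\sqrt{KT/w}$.

If $\psi(w/K)<1$, apply Lemma 4(i) with $J=[0,\gamma]$, $\omega=\gamma$, $y=1$ and $q=w/K$. It gives $1/4\le128R\,(w/K)\psi(w/K)$, so $R\gtrsim F(w)$.

If $\psi(w/K)=1$, note that $\gamma\le1/4$ forces $n\ge1/4$, so $K/w\le T$. Then $F(w)\le2\sqrt{KT/w}\lesssim R$.

**Step 2: Choosing $w$.** Suppose first that $F(1)>G(1)$. Step 1 gives $R\gtrsim G(1)\ge\min\{T,K/\psi(1/K)\}$. Together with $R\gtrsim\sqrt{KT}$, this yields $R\gtrsim\min\{T,F(1)\}\ge\Phi^{\rm Tab}/2$.

Otherwise, since $F\to\infty$ and $G\to0$ as $w\to0$, some $w\in\{1,1/2,1/4,\dots\}$ satisfies $F(w)\le G(w)$ and $F(w/2)>G(w/2)$. Step 1 gives $R\gtrsim F(w)$ and $R\gtrsim G(w/2)$. By Lemma 1(c), $\psi(w/2)\le4\psi(w)$, so $G(w)\le4G(w/2)$. Hence $R\gtrsim F(w)+G(w)\ge\Phi^{\rm Tab}$. ∎

### C. Proof of Theorem 5

Let $R$ be the worst-case regret of an Interactive private policy. We may assume $R<T/16$. Since $R\gtrsim\sqrt{KT}$, it suffices to show $R\gtrsim K/\psi(1)$.

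**Step 1: Two environments.** In $\nu$, arm $K$ always pays $1/2$ and the other arms pay $0$. Some $a<K$ has $\mathbb E_\nu N_a\le4R/K$. With $n=16R/K\le T/2$, Markov's inequality gives $\mathbb P_\nu(N_a\le n)\ge3/4$.

In $\nu'$, arm $a$ pays $1$ instead. There, $\mathbb P_{\nu'}(N_a\le n)\le4R/T\le1/4$.

Stop the action sequence at pull number $\lfloor n\rfloor+1$ of arm $a$, or at time $T$ if that pull does not occur. The two stopped laws have total variation at least $1/2$.

**Step 2: Forcing a path.** Fix any stopped path, of length $s$. Let $H_t$ and $H'_t$ be its histories under $\nu$ and $\nu'$. Before round $s$, their rewards differ in at most $n$ rounds.

Following [1], consider the adversary that forces this path. The first $s$ recommendations then have the product laws $\bigotimes_t\pi_t(\cdot\mid H_{t-1})$ and $\bigotimes_t\pi_t(\cdot\mid H'_{t-1})$. By Lemma 1(c) and the triangle inequality, their total variation is at most $n\psi(1)$.

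The affinity $\mathrm{BC}(P,Q)=\sum\sqrt{PQ}$ is multiplicative on products and is at least $1-\mathrm{TV}(P,Q)$. Therefore, on every stopped path,

$$\prod_{t\le s}\mathrm{BC}\big(\pi_t(\cdot\mid H_{t-1}),\pi_t(\cdot\mid H'_{t-1})\big)\ge1-n\psi(1).$$

**Step 3: From paths to laws.** At any node of the tree of stopped paths, the affinity of the continuation laws is at least the one-step affinity times the smallest affinity at a child. By backward induction, the two stopped laws have affinity at least $1-n\psi(1)$.

Since $\mathrm{TV}^2\le2(1-\mathrm{BC})$, we get $n\psi(1)\ge1/8$. Hence $R\ge K/(128\psi(1))$. ∎

### D. Proof of Theorem 6

Put $\zeta=T\sqrt\rho/K\ge\log(8K)$, so that $L=\log\zeta\ge1$. Let $c>0$ be a small universal constant. Suppose $R\le cK\sqrt{L/\rho}$, since otherwise we are done.

**Step 1: Many halvings.** Take $g=1/4$, $n=32c\sqrt{L/\rho}\le T/2$, $\gamma=1/(4\sqrt\zeta)$ and $k=\lceil L/8\rceil$. Lemma 3 gives $f(u_0)\ge1/2$ and

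$$f(\gamma)\le8c\sqrt{L/\zeta}\le\zeta^{-1/4}/16\le2^{-2k-2}.$$

For $1\le i\le2k+2$, let $z_i$ be the last point of $[u_0,\gamma]$ at which $f\ge2^{-i}$. On $[z_i,z_{i+1}]$, the function $f$ stays at most $y=2^{-i}$ and falls by $y/2$.

At least $k$ of these $2k+1$ intervals lie on the same side of $0$. So one of them, $J$, has $y\ge\zeta^{-1/4}/8$ and is of one of two kinds:

- $J\subseteq[-1/4,0]$, with length at most $\omega=2/L$. We then set $\lambda=g/(K-1)$.
- $J\subseteq[0,\gamma]$, with length at most $\omega=2/(L\sqrt\zeta)$. We then set $\lambda=\omega$.

**Step 2: Bounding the profile.** Let $q=8ny\omega/(\lambda T)$. In the two cases, respectively,

$$q=\frac{2048\,cy(K-1)}{K\zeta\sqrt L}\ge\frac{2c}{\zeta^2},\qquad q=\frac{256\,cy\sqrt L}{K\zeta}\ge\frac{2c}{K\zeta^2}.$$

In both cases, $q\le1$ for small $c$. Put $\kappa=3+\log(1/c)$. Since $\log K\le\zeta$, we have $\log(2/q)\le\kappa L$ in the first case and $\log(2/q)\le\kappa L\zeta$ in the second. By Lemma 2, both cases give $\omega\psi(q)\le6\sqrt{\kappa\rho/L}$.

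**Step 3: Concluding.** If $\psi(q)<1$, Lemma 4 gives $y/2\le8ny\omega\psi(q)$. This implies $1\le3072\,c\sqrt\kappa$, which is false for small $c$.

Hence $\psi(q)=1$, and Lemma 2 gives $9\kappa\rho L\zeta\ge1$. It follows that

$$\frac{K^2L/\rho}{KT}=\frac L{\zeta\sqrt\rho}\le3\sqrt\kappa\,\frac{L^{3/2}}{\sqrt\zeta}\lesssim1.$$

The non-private bound now gives $R\gtrsim\sqrt{KT}\gtrsim K\sqrt{L/\rho}$. ∎

## Appendix E. Proof of Corollary 1

The Interactive column follows from Theorems 2 and 5 and Lemma 2.

For the Table column, only $w\ge K/T$ matters, since otherwise $F(w)>T$. For these $w$, we have $K\le K/w\le\sqrt{KT/w}$. The cap $1$ in the profile can therefore be ignored. We use the elementary identities

$$\inf_{0<w\le1}\Big(\frac A{\sqrt w}+Bw\Big)\asymp A+(A^2B)^{1/3},\qquad\inf_{0<w\le1}\Big(\frac A{\sqrt w}+B\sqrt w\Big)\asymp A+\sqrt{AB}.$$

*Rényi DP.* Here $F(w)+G(w)\asymp\sqrt{KS/w}+\min\{wT,K\sqrt{w/\rho}\}$. The two branches of the minimum give $\sqrt{KS}+(KTS)^{1/3}$ and $\sqrt{KS}+(K^3S/\rho)^{1/4}$.

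In the first branch, $\sqrt{KS}$ dominates only if both terms exceed $T$. In the second, $\sqrt{KS}\le\sqrt{KT}+(K^3S/\rho)^{1/4}$. This gives the entry in Table I. If $K^{5/4}/\sqrt\rho\le T\le1/\rho$, then $S\asymp1/\rho$ and the entry is $\asymp K^{3/4}/\sqrt\rho$.

*Pure and approximate DP.* Here

$$F(w)+G(w)\asymp\sqrt{KT/w}+\min\Big\{\frac K{w\epsilon},\frac1\delta\Big\}+\min\Big\{\frac K\epsilon,\,wM\Big\}.$$

If we select the $\epsilon$-term in either minimum, the sum is at least $\sqrt{KT}+K/\epsilon$. This order is attained at $w=1$. Selecting the other two terms gives $1/\delta+\sqrt{KT}+(KTM)^{1/3}$ after optimising $w$.

*zCDP.* Taking $w=1$ gives $\Phi^{\rm Tab}\lesssim\sqrt{KT}+K/\sqrt\rho$. For $w\ge K/T$, Lemma 2 gives $F(w)\ge\sqrt{KT}+K/(3\sqrt{\rho\log(2T)})$. ∎
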